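\documentclass[reqno,12pt]{amsart}
\usepackage{times,natbib,amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\pr{\mathrm{pr}}
\def\op{\mathrm{op}}

\begin{document}
\sloppy

\title[Threshold estimation for arbitrary distributions]{Threshold estimation from $p$-values when the response distribution is arbitrary and unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent responses follow a baseline law up to a threshold, and thereafter stochastically exceed an increasing envelope. No moment, density or shape condition is imposed. We show that the minimax rate for the threshold is determined by a one-sided Hellinger distance and is attained by a stump fitted to transformed $p$-values. We then find the cost of not knowing the laws. Suppose first that the envelope consists of shifts of the baseline law, and that the number of responses known to be at baseline exceeds the minimax error by logarithmic factors. For known shifts there is no cost, even in the constant: in the model that permits sub-baseline responses before the threshold, one confidence interval is asymptotically valid and no longer than the shortest fixed-length interval of an oracle, uniformly over the error law. For unknown shifts the worst-case cost is a factor $\log\log n$. For general envelopes and a threshold bounded away from zero it is $(\log n\log\log n)^{1/2}$, and a rank procedure attains this. For a boundary of known H\"older smoothness at most one, in two or more dimensions, the oracle's local supremum-norm rate is attained without knowledge of the laws or of the order of take-off, which may vary along the boundary.
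\end{abstract}

\maketitle

\section{Introduction}

Toxicologists, pharmacologists and environmental scientists often need the covariate value at which a response first rises above its baseline. Their measurements are seldom Gaussian. Concentrations are bounded below, counts have atoms, and a weak dose may affect only a few subjects. These features change how accurately the threshold can be located. If the regression function takes off linearly, $n$ observations locate the threshold to within $n^{-1/3}$ under Gaussian errors, but to within $n^{-1/2}$ under exponential errors. The investigator does not usually know which situation applies.

\citet{MSBM11} proposed to test for a departure from baseline at each covariate value and to fit a stump to the $p$-values. They proved consistency and raised three further problems: optimal rates, confidence intervals, and multivariate baseline regions along whose boundary the order of take-off varies. For a cusp of known order $p$, \citet{MBS13} obtained the rate $n^{-1/(2p+1)}$ and a limit law, and \citet{MBW13} treated convex regions in the plane. Other estimators of a gradual onset are studied by \citet{VD15} and \citet{HNS26}, while \citet{KLCW24} consider a jump followed by an irregular signal. These procedures use averages of the responses, and the rates proved for them do not improve when the error law is more informative than the Gaussian. Conformal methods \citep{DR25,HR26} give distribution-free confidence sets for a change-point, but their assumption of exchangeability after the change excludes a gradual take-off.

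Adaptation to an unknown error law is a classical subject. For the centre of a symmetric law it is possible at each fixed regular law \citep{S75}. It is not possible uniformly. \citet{CV25} attain the Hellinger two-point rate, up to logarithms, for centred mixtures of symmetric log-concave laws, and show that it is unattainable over symmetric unimodal laws. For one-sided regression errors with a power-law edge, see \citet{JMR14}.

This paper shows that the threshold problem, formulated through the stochastic order, admits a theory covering \emph{all} laws. Let $r_0$ denote the order of the minimax error, counted in observations, for an oracle who knows the baseline law and a lower envelope for the later responses. Theorem~\ref{t:oracle} identifies $r_0$. Our main results give the worst-case factor lost by an investigator who does not know the baseline law.

\begin{center}\small
\begin{tabular}{|l|c|c|}
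\hline
Envelope & Factor lost & Theorems\\ \hline\hline
known shifts of the baseline law & none & \ref{t:add}, \ref{t:ci}\\
unknown shifts of the baseline law & $\log\log n$ & \ref{t:add}, \ref{t:low}\\
arbitrary and unknown & $(\log n\log\log n)^{1/2}$ & \ref{t:rank}, \ref{t:low}\\
the same, in dimension $\ge2$, supremum norm & a constant & \ref{t:multi}\\ \hline
\end{tabular}
\end{center}

The first two rows require a stretch known to be at baseline whose length exceeds $r_0$ by logarithmic factors. The third requires a threshold bounded away from zero. The fourth concerns uniform design, a known baseline strip and a boundary of known H\"older smoothness at most one. In the first row, adaptation is exact in the model that allows sub-baseline responses before the threshold. There our confidence interval is no longer than the oracle's best fixed-length interval, whether the errors are Gaussian, Cauchy, discrete or singular, and even if their law changes with $n$.

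The reason is that, although an empirical law is typically far from the true law in Hellinger distance, the \emph{set of laws that dominate it} is always close to the set of laws that dominate the truth.

Several tools are borrowed. Least favourable pairs and robust Hellinger tests go back to \citet{HS73}, \citet{L73} and \citet{B83}, and our bounded transform of the likelihood ratio is that of \citet{BB18}. Lemma~\ref{l:emp} is a nonasymptotic relative of results of \citet{GP83} on the concave majorant of the uniform empirical distribution function. Iterated logarithms caused by an unknown scale appear in \citet{F64} and \citet{S96}. A square root of a logarithm appears in Gaussian testing against the monotone cone \citep{WWG19}.

\section{Formulation and Methodology}

\subsection{Problem Formulation}
Let $Y_1,\dots,Y_n$ be independent responses, listed in order of dose, with laws $P_1,\dots,P_n$ on $[-\infty,\infty]$. Write $P\preceq Q$ if $P(y,\infty]\le Q(y,\infty]$ for all $y$. Fix a baseline law $P$ and an envelope $P\preceq Q_1\preceq Q_2\preceq\cdots$. The class $\cC$ consists of all models in which, for some $k\in\{n_0,\dots,n\}$,
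\begin{equation}\label{model}
P_i=P\quad(i\le k),\qquad P_{k+r}\succeq Q_r\quad(1\le r\le n-k).
\end{equation}
The first $n_0\ge3$ responses represent a control group, or doses known to be inactive. The larger class $\cC^+$ requires only $P_i\preceq P$ for $n_0<i\le k$, in keeping with the one-sided null hypotheses used for a minimum effective dose \citep{HB99}. We wish to estimate $k$.

The setting is \emph{additive} if $P$ is a law on $\R$ and $Q_r=P^{g_r}$, where $P^\delta$ is $P$ shifted to the right by $\delta$ and $0<g_1\le g_2\le\cdots$. This includes the model $Y_i=\mu(i/n)+\epsilon_i$ with identically distributed errors, $\mu=\tau_0$ on $[0,d^0]$ and $\mu>\tau_0$ afterwards. There $k=\lfloor nd^0\rfloor$, and one may take $g_r=\min_{i\ge k+r}\mu(i/n)-\tau_0$, so $\mu$ need not be monotone. It also includes effects that vary between subjects, provided they are at least $g_r$.

Let $H^2(P,Q)=\int(dP^{1/2}-dQ^{1/2})^2$ and define the one-sided distance
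\[
\rho(P,Q)=\inf\{H(P,Q'):Q'\succeq Q\}.
\]
With $\kappa_0=1$, $\kappa_1(r)=\log\log(r+15)$ and $\kappa_2(r)=\{\kappa_1(r)\log(r+15)\}^{1/2}$, put
\begin{equation}\label{radii}
r_l=\min\{r\ge1:r\rho^2(P,Q_r)\ge\kappa_l(r)\}\qquad(l=0,1,2).
\end{equation}
We assume $r_0<\infty$. Since $\rho(P,Q_r)$ is nondecreasing in $r$, we have $r_l\le Cr_0\kappa_l(r_0)$. Throughout, $c$ and $C$ are positive constants that are absolute unless stated otherwise. They never depend on any of the laws.

\subsection{Known Laws}\label{known}
The randomized $p$-value of a response $Y$ is $V=P(Y,\infty]+UP\{Y\}$, where $U$ is an independent uniform variable. It is nonincreasing in $Y$, and is uniform when $Y\sim P$. Let $G$ be its distribution function when $Y\sim Q$. Let $\bar G$ be the least concave majorant of $G$ on $[0,1]$, with left derivative $f$, and set $f(0)=\infty$. Define the score
\[
\psi=(f^{1/2}-1)/(f^{1/2}+1),\qquad\psi(0)=1.
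\]
We fit to the $\psi(V_i)$s, by least squares, a stump with levels $m_0=\int\psi\,du$ and $m_1=\int\psi\,dG$. Its break-point is
\begin{equation}\label{stump}
\tilde k(P,Q)=\arg\max_{n_0\le x\le n}\sum_{n_0<i\le x}\{(m_0+m_1)/2-\psi(V_i)\}.
\end{equation}
No smoothing or replication is needed. Lemma~\ref{l:score} shows that $m_1-m_0=\rho^2(P,Q)$, so $\rho$ is also computed from the concave majorant.

\begin{theorem}\label{t:oracle}
Let $\tilde k=\tilde k(P,Q_{r_0})$. Throughout $\cC^+$,
\[
\pr\{|\tilde k-k|\ge(1+t)r_0\}\le2e^{-t/128}\qquad(t>0).
\]
If $n_0+r_0\le n$, then every estimator $\hat k$ satisfies $\sup_{\cC}\pr\{|\hat k-k|\ge(r_0-1)/2\}\ge1/16$.
\end{theorem}

\begin{remark}\label{r:lc}
If $P$ has a log-concave density and $Q=P^\delta$, then $G$ is concave and $\rho=H$. The lower bound then uses only exact shifts, so it holds within the ordinary regression model.
\end{remark}

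\subsection{Additive Setting (Method 1)}
Now let $P$ be unknown. Write $\hat P$ for the empirical law of $Y_1,\dots,Y_{n_0}$, and put $\hat\rho(\delta)=\rho(\hat P,\hat P^\delta)$. If $(g_r)$ is known, define
\[
\hat r=\min\{r:r\hat\rho^2(g_r)\ge1/4\},\qquad \hat k_0=\tilde k(\hat P,\hat P^{g_{\hat r}}).
\]
If $(g_r)$ is unknown, fix $\alpha\in(0,1)$ and put $\alpha_j=\alpha/\{j(j+1)\}$. As $\delta$ increases from zero, the function $G$ attached to $(\hat P,\hat P^\delta)$ increases through finitely many values. Let $\tilde k_j$ be the stump \eqref{stump} for the first of these with $\hat\rho^2(\delta)\ge2^{-j}$, and define
\[
\hat k_1=\min\{\tilde k_j+2^{j+7}\log(1/\alpha_j):j\ge1,\ 2^j\le n_0/\log^2n_0\}.
\]
An empty minimum is read as $n$.

\begin{theorem}\label{t:add}
In the additive setting, the following hold for every law $P$ on $\R$ and throughout $\cC^+$.
\begin{enumerate}
\item[(i)] If $r_0\le cn_0/\log n_0$, then $\pr\{|\hat k_0-k|\ge(1+t)r_0\}\le2e^{-t/512}+1/n_0$ for all $t>0$.
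\item[(ii)] We have $\pr(\hat k_1<k)\le\alpha+C/n_0$. If $r_1\le n_0/(8\log^2n_0)$, then also $\pr(\hat k_1>k+C_\alpha r_1)\le\alpha+C/n_0$, where $C_\alpha$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Confidence Intervals}
A two-sided interval requires a known lower bound on the take-off, since an arbitrarily slow rise cannot be detected. We therefore keep $(g_r)$ known. Let $L_\alpha(P)$ be the least integer $L\ge0$ such that
\[
\inf_{\hat a}\ \sup_{\cC^+}\ \pr(k\notin[\hat a,\hat a+L])\le\alpha,
\]
where $\hat a$ ranges over all randomized estimators, including those that use $P$. For $\alpha<1/16$ and $n_0+r_0\le n$, the proof of Theorem~\ref{t:oracle} gives $r_0-1\le L_\alpha(P)\le C_\alpha r_0$. We have no formula for $L_\alpha(P)$, but it can be matched exactly.

\begin{theorem}\label{t:ci}
Consider the additive setting with $n\ge2n_0$. There is a randomized interval $\hat I$, depending only on the data, $n_0$, $(g_r)$ and $\alpha$, with the following property. For every law $P$ on $\R$ such that $\theta=r_0\log n_0/n_0\le c$, and throughout $\cC^+$,
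\[
\pr(k\in\hat I)\ge1-\alpha-C\theta^{1/4},\qquad
\pr\{\mathrm{length}(\hat I)\le L_\alpha(P)\}\ge1-1/n_0 .
\]
\end{theorem}

For a cusp of any finite order and $n_0$ proportional to $n$, $\theta$ tends to zero polynomially for every fixed $P$; see Section~\ref{ex}.

\subsection{General Setting (Method 2)}\label{m2}
Without additivity, the baseline sample does not reveal which score to use. We then work with ranks alone, breaking ties by independent uniform labels.

Fix $w=2^j$ with $j\ge1$. For $i>w$, let $R_i$ be one plus the number of $Y_1,\dots,Y_{w-1}$ that exceed $Y_i$, so that $R_i/w$ is a rank $p$-value. A \emph{cell} is a set $\{(a-1)2^l+1,\dots,a2^l\}\subset\{1,\dots,w/2\}$, with integers $a\ge1$ and $l\ge0$, or its mirror image under $r\mapsto w+1-r$. For such a cell $I$, write $a(I)=a$ and $v(I)=a|I|$, and define
\[
\lambda_I=|I|^{-1}a(I)^{-3/4}=|I|^{-1/4}v(I)^{-3/4},\qquad
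\phi(r)=\bigl(\lambda_I^{1/2}1(r\in I)\bigr)_I .
\]
For $b\ge3$, we compare the $b$th block of $w$ responses with the second block through
\[
T_{j,b}=\sum_{i\ne i'}\langle\zeta_i,\zeta_{i'}\rangle,\qquad
\zeta_i=\phi(R_{(b-1)w+i})-\phi(R_{w+i})\quad(i=1,\dots,w).
\]
If the responses involved share a common law, the distribution of $T_{j,b}$ does not depend on that law. Let $p_{j,b}$ be the exact upper-tail $p$-value, and call the block \emph{significant} if $p_{j,b}\le\alpha_j$. Define
\[
\hat k_2=\max\{x\le n:\ p_{j,\lfloor x/2^j\rfloor}>\alpha_j\text{ for all $j\ge1$ with }3\cdot2^j\le x\}.
\]
The only input to this estimator, apart from the data, is $\alpha$.

\begin{theorem}\label{t:rank}
For every baseline law and envelope, and throughout $\cC$, we have $\pr(\hat k_2<k)\le\alpha$. If $k\ge\eta n$ with $\eta>0$, then also
\[
\pr(\hat k_2>k+C_{\alpha,\eta}\,r_2)\le\alpha,
\]
where $C_{\alpha,\eta}$ depends only on $\alpha$ and $\eta$.
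\end{theorem}

\subsection{What Adaptation Must Cost}
Neither $\kappa_1$ nor $\kappa_2$ can be reduced in order, even when the baseline law is known.

\begin{theorem}\label{t:low}
Let $n\ge\max(C,2n_0)$, and let $\hat k$ be any estimator.
\begin{enumerate}
\item[(i)] For $P=N(0,1)$, there are an additive envelope and a model in $\cC$ for which $\pr(|\hat k-k|\ge c\,r_0\log\log n)\ge1/3$.
\item[(ii)] For $P$ uniform on $[0,1]$, there are an envelope and a model in $\cC$ for which $\pr\{|\hat k-k|\ge c\,r_0(\log n\log\log n)^{1/2}\}\ge1/3$.
\end{enumerate}
In both cases the model can be chosen with $k\ge n/2$ and $r_0\le n^{2/3}$.
\end{theorem}

\section{Examples and Extensions}

\subsection{Examples}\label{ex}
Constants in this subsection may depend on $P$. Take $g_r=(r/n)^p$. If $\rho^2(P,P^\delta)\asymp\delta^a$ as $\delta\to0$, then
\[
r_0/n\asymp n^{-1/(ap+1)},\qquad r_1/n\asymp(\log\log n/n)^{1/(ap+1)}.
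\]
The exponent can often be read off from the bounds
\[
\sup_y\bigl\{P[-\infty,y]^{1/2}-Q[-\infty,y]^{1/2}\bigr\}\le\rho(P,Q)\le H(P,Q).
\]
They give $a=2$ when the Fisher information is finite, as for Gaussian and Cauchy errors, and $a=1$ for uniform and exponential errors. For gamma errors with shape below two, $a$ equals the shape. If $P$ has an atom, then $a=0$. The same estimators attain all these rates.

For any $P$ and $\delta\le1$, some interval of length $\delta$ has probability at least $c_P\delta$. Hence $\rho(P,P^\delta)\ge c_P\delta/2$ and $r_0=O(n^{2p/(2p+1)})$. When $n_0\asymp n$, the conditions on $r_0$ and $r_1$ in Theorems~\ref{t:add} and \ref{t:ci} therefore hold eventually for every fixed error law.

For a non-additive example, suppose that a fraction $\delta=(r/n)^p$ of subjects react, their exponential response having mean $m>2$ instead of $1$. The likelihood ratio is monotone, and $\rho^2=H^2\asymp\delta^a$ with $a=m/(m-1)<2$. Method 2 attains the rate $\{\kappa_2(n)/n\}^{1/(ap+1)}$, which is polynomially faster than $n^{-1/(2p+1)}$.

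\subsection{Extension to Baseline Regions}
Let the covariates be independent and uniform on $[0,1]^q$, where $q\ge2$. Write them as $(z,t)$ with $z\in[0,1]^{q-1}$, and let $P_{z,t}$ be the conditional law of the response. Assume that $P_{z,t}=P$ for $t\le d^0(z)$, where
\[
\eta\le d^0\le1,\qquad|d^0(z)-d^0(z')|\le|z-z'|_\infty^\gamma,
\]
with known $\eta\in(0,1/4]$ and $\gamma\in(0,1]$. Put $\sigma=1+(q-1)/\gamma$. The take-off near $z$ is measured by $Q_{z,\delta}$, the greatest lower bound in the stochastic order of
\[
\{P_{z',t}:|z'-z|_\infty\le\delta^{1/\gamma},\ \delta\le t-d^0(z')\le5\delta\}.
\]

For $1\le2^j\le n$, let $\delta_j=2^{-j\gamma}$. A \emph{box} $W\subset[0,1]^q$ is the product of a dyadic cube of side $2^{-j}$, called its base, and an interval $[b\delta_j,(b+1)\delta_j]$ with integer $b$. Let $N_W$ and $\hat P_W$ be the number and the empirical law of its responses. Let $N_0$ and $\hat P$ be those of the strip $t\le\eta$. Put $e(N)=\{C_0(q+3)\log n/N\}^{1/2}$, with $C_0$ from Lemma~\ref{l:emp}. Call $W$ significant if $N_0N_W>0$ and $\rho(\hat P,\hat P_W)>e(N_0)+e(N_W)$. Let $\hat d(z)$ be the minimum of $1$ and of the numbers $(b+2)\delta_j$ over significant boxes whose base contains $z$.

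\begin{theorem}\label{t:multi}
\begin{enumerate}
\item[(i)] There is $C=C(q,\gamma,\eta)$ such that, with probability at least $1-C/n$, we have $\hat d\ge d^0$ everywhere, and $\hat d(z)\le d^0(z)+5\delta$ for all $z$ and $\delta\le1$ satisfying
\[
n\delta^\sigma\rho^2(P,Q_{z,\delta})\ge C\log n .
\]
\item[(ii)] Fix $\beta>0$. Let $P$ and an increasing family $Q_t\succeq P$ be known, and consider all models with $P_{z,t}\succeq Q_{t-d^0(z)}$ above the boundary. Let $\delta\le1/4$, and let $A\subset[0,1]^{q-1}$ be a cube of side at least $n^\beta\delta^{1/\gamma}$. These objects may depend on $n$. If
\[
n\delta^\sigma\rho^2(P,Q_\delta)\le2^{-q-2}\beta\log n,
\]
then the minimax probability of an error of at least $\delta/2$ somewhere in $A$ tends to one.
\end{enumerate}
\end{theorem}

For example, take additive errors with $\rho^2(P,P^\delta)\asymp\delta^a$. Suppose that $\mu(z,t)-\tau_0\ge\{t-d^0(z)\}^{p(z)}$ above the boundary, with $p(\cdot)$ positive and H\"older continuous. Then, simultaneously at all $z$, the error is at most of order $(\log n/n)^{1/\{ap(z)+\sigma\}}$. The estimator uses neither $a$ nor $p(\cdot)$.

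\section{Concluding Discussion}
The results clarify what the flat stretch of a dose-response curve provides. In the additive setting it supplies the null distribution of the $p$-values and also the right score for them. In general it supplies only the former, and the search for a score raises the cost from $\log\log n$ to $(\log n\log\log n)^{1/2}$. In higher dimensions that search is absorbed by the multiplicity that the oracle already faces.

Optimality here refers to classes defined by stochastic bounds. If responses are exact shifts of a law that is not log-concave, an oracle may do better than $r_0$, for instance by exploiting an interior jump of the density. Theorem~\ref{t:ci} is exact for $\cC^+$; for $\cC$ we have proved optimality only up to a constant. Its interval requires the solution of a large finite minimax problem, whereas the stumps are easy to compute. Our numerical constants are conservative, and we have not studied small-sample performance or dependent errors.

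\appendix
\section*{Appendix}
\subsection*{Proofs}
Five lemmas come first. We use the following standard facts. Markov kernels do not increase $H$. The square $H^2$ is subadditive over products, and total variation distance is at most $H$. The two error probabilities of any test sum to at least half the square of the affinity $1-H^2/2$.

\begin{lemma}\label{l:rho}
(a) If $P'\preceq P$ and $Q'\succeq Q$, then $\rho(P',Q')\ge\rho(P,Q)$.
(b) $\rho(P,Q)=\inf\{H(P',Q):P'\preceq P\}$.
(c) $\rho(P,R)\le\rho(P,Q)+\rho(Q,R)$.
(d) Applying a nondecreasing map to both laws does not increase $\rho$.
\end{lemma}

\begin{proof}
By the quantile coupling, a law can be carried to any larger law by a kernel that moves points only upwards, and to any smaller law by a kernel that moves points only downwards. Let $P'\preceq P$ and $Q''\succeq Q$, and take an upward kernel $K$ with $KP'=P$. Then $H(P',Q'')\ge H(P,KQ'')\ge\rho(P,Q)$. This gives (a) and one inequality in (b). For the other, let $Q'\succeq Q$ and take a downward kernel with $KQ'=Q$. Then $H(P,Q')\ge H(KP,Q)$ and $KP\preceq P$. For (c), every $Q'\succeq Q$ satisfies $\rho(P,R)\le H(P,Q')+\rho(Q',R)\le H(P,Q')+\rho(Q,R)$. Part (d) holds because such maps preserve $\preceq$.
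\end{proof}

\begin{lemma}\label{l:score}
In the notation of Section~\ref{known}, with $\rho=\rho(P,Q)$,
\[
\rho^2=G(0)+\int(f^{1/2}-1)^2du=m_1-m_0,\qquad
\max\Bigl(\int\psi^2du,\int\psi^2dG\Bigr)\le\rho^2 .
\]
\end{lemma}

\begin{proof}
A bounded, nonincreasing, left-continuous function $\chi$ on $[0,1]$ can be written as $\chi(u)=\chi(1)+\nu[u,1)$ for a finite measure $\nu$, and then
\begin{equation}\label{parts}
\int\chi\,dG=\chi(1)+\int G\,d\nu .
\end{equation}
The slope $f$ is constant on each component of the open set $\{\bar G>G\}\subset(0,1)$. It follows that $\int\varphi(f)\,dG=\int\varphi(f)\,d\bar G$ for bounded continuous monotone $\varphi$. This identity extends to differences of such functions and to monotone limits.

Let $h^2=G(0)+\int(f^{1/2}-1)^2$, which is the squared Hellinger distance between $\bar G$ and the uniform law. The identity gives $m_1-m_0=G(0)+\int\psi(f-1)=h^2$. It also bounds both second moments by $h^2$, because $\psi^2\max(1,f)\le(f^{1/2}-1)^2$.

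It remains to show that $h=\rho$. The upper quantile function of $P$, with $0$ sent to $+\infty$, maps the uniform law to $P$. It maps $\bar G$ to a law $Q'$ with
\[
Q'(y,\infty]=\bar G(P(y,\infty])\ge G(P(y,\infty])\ge Q(y,\infty].
\]
Hence $\rho\le H(P,Q')\le h$. Conversely, let any $Q'\succeq Q$ have $p$-value distribution $G'\ge G$, and let $f'$ be the density of the absolutely continuous part of $G'$. Since $f^{-1/2}$ is nondecreasing,
\[
\int f^{-1/2}dG'\le\int f^{-1/2}dG=\int f^{-1/2}d\bar G=\int f^{1/2}du .
\]
The Cauchy--Schwarz inequality now gives $\int(f')^{1/2}\le\int f^{1/2}$. So $G'$ is at distance at least $h$ from the uniform law, and $H(P,Q')\ge h$.
\end{proof}

\begin{lemma}\label{l:stump}
Let $\rho=\rho(P,Q)>0$ and $\tilde k=\tilde k(P,Q)$. Let the $Y_i$ be independent with arbitrary laws $P_i$, and let $n_0\le x\le n$ and $t>0$.
\begin{enumerate}
\item[(a)] If $\rho(P,P_i)\le\rho/16$ for $n_0<i\le x$, then $\pr(\tilde k\le x-t)\le e^{-t\rho^2/128}$.
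\item[(b)] If $\rho(P_i,Q)\le\rho/16$ for $i>x$, then $\pr(\tilde k\ge x+t)\le e^{-t\rho^2/128}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_i=\psi(V_i)-(m_0+m_1)/2$, a nondecreasing function of $Y_i$. For laws $F,F'$ on $[0,1]$, since $|\psi|\le1$,
\begin{gather*}
\|\psi\|_{L_2(F')}\le\|\psi\|_{L_2(F)}+H(F,F'),\\
\Bigl|\int\psi\,d(F'-F)\Bigr|\le H(F,F')\{\|\psi\|_{L_2(F)}+\|\psi\|_{L_2(F')}\}.
\end{gather*}
In case (a), choose $P_i'\succeq P_i$ with $H(P,P_i')\le\rho/15$. By these bounds and Lemma~\ref{l:score}, under $P_i'$ the variable $Z_i$ has mean at most $-\rho^2/4$ and variance at most $2\rho^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
Ee^{Z_i/16}\le\exp(-\rho^2/64+2\rho^2/256)=e^{-\rho^2/128}.
\]
By monotonicity this also holds under $P_i$. If $\tilde k\le x-t$, then $\sum_{x-l<i\le x}Z_i\ge0$ for some $l\ge t$. The exponentials of these sums divided by $16$ form a supermartingale in $l$. Its maximal inequality, started at $l=\lceil t\rceil$, proves (a).

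For (b), Lemma~\ref{l:rho}(b) provides $P_i'\preceq P_i$ with $H(P_i',Q)\le\rho/15$. Apply the same argument to $-Z_i$ for $i>x$.
\end{proof}

\begin{lemma}\label{l:dyadic}
Let $G$ be a distribution function on $[0,1]$. For $J\ge1$, put
\[
\beta_l=\sup\{|G(u)-u|:\min(u,1-u)\le2^{-l}\},\qquad B_J=\sum_{l=1}^J2^l\beta_l^2 .
\]
Every nonincreasing left-continuous $\chi:[0,1]\to[-1,1]$ satisfies
\[
\int\chi\,dG-\int\chi\,du\le(8B_J)^{1/2}\|\chi\|_2+2\beta_J .
\]
If $G$ is the $p$-value distribution attached to $(P,Q)$, then $\rho^2(P,Q)\le12B_J+2^{-J}$.
\end{lemma}

\begin{proof}
By \eqref{parts}, the left side equals $\int\{G(u)-u\}\,d\nu$, and $\nu$ has mass at most $2$. Let $A_l=[2^{-l-1},2^{-l})\cup[1-2^{-l},1-2^{-l-1})$. Then $\nu(A_l)\le\chi_+(2^{-l-1})+\chi_-(1-2^{-l-1})$. Monotonicity gives
\[
\sum_l2^{-l-2}\{\chi_+^2(2^{-l-1})+\chi_-^2(1-2^{-l-1})\}\le\|\chi\|_2^2,
\]
so $\sum_l2^{-l}\nu(A_l)^2\le8\|\chi\|_2^2$. The integral is at most $\sum_{l\le J}\beta_l\nu(A_l)+2\beta_J$, and Cauchy--Schwarz proves the first claim. Taking $\chi=\psi$ gives $\rho^2\le(8B_J)^{1/2}\rho+2\beta_J$. Hence $\rho^2\le8B_J+4\beta_J\le12B_J+2^{-J}$.
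\end{proof}

\begin{lemma}\label{l:emp}
Let $\hat P$ be the empirical law of $w$ independent draws from any law $P$. For an absolute constant $C_0$ and all $t>0$, with probability at least $1-2e^{-t}$,
\[
\max\{\rho^2(P,\hat P),\rho^2(\hat P,P)\}\le C_0\{\log(2w)+t\}/w .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:rho}(d) and the quantile transform, we may take $P$ uniform. By Lemma~\ref{l:rho}(b) and reflection, it suffices to treat $\rho(P,\hat P)$. Then $G$ is a uniform empirical distribution function. Doob's inequality for the martingale $\{G(u)-u\}/(1-u)$, together with symmetry, gives $E\beta_l^2\le16\cdot2^{-l}/w$.

Let $Z$ be the supremum of $\int\chi\,dG-\int\chi\,du$ over the functions in Lemma~\ref{l:dyadic} with $\|\chi\|_2\le\varepsilon$. With $J=\lceil\log_2(2w)\rceil$, that lemma gives $EZ\le C\{\varepsilon(J/w)^{1/2}+1/w\}$. For a class of functions bounded by one and with variances at most $\varepsilon^2$, Talagrand's inequality \citep{B02} states that
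\[
Z\le2EZ+C\{\varepsilon(t/w)^{1/2}+t/w\}
\]
with probability at least $1-e^{-t}$. For $\varepsilon^2=C_0\{\log(2w)+t\}/w$ and $C_0$ large, this bound is at most $\varepsilon^2$. But if $\rho=\rho(P,\hat P)>\varepsilon$, then $\chi=\varepsilon\psi/\rho$ belongs to the class, and Lemma~\ref{l:score} gives $Z\ge\varepsilon\rho>\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:oracle}]
Apply Lemma~\ref{l:stump}(a) with $x=k$, and (b) with $x=\min(k+r_0,n)$. The distances in the hypotheses vanish, and $\rho^2\ge1/r_0$. This proves the upper bound.

For the lower bound we may assume $r=r_0-1\ge1$. Choose $Q'\succeq Q_r$ with $H^2(P,Q')<1/r$. In one model let $k=n_0+r$. In another let $k=n_0$, and give the next $r$ responses the law $Q'$. In both, give the responses beyond $n_0+r$ the law $Q_n$. The two models belong to $\cC$ and have affinity at least $\{1-1/(2r)\}^r\ge1/2$. The errors of any test between them therefore sum to at least $1/8$.
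\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:add}]
By Lemma~\ref{l:emp}, the event $\cE$ that both $\rho(P,\hat P)$ and $\rho(\hat P,P)$ are below $e_0=(C\log n_0/n_0)^{1/2}$ has probability at least $1-1/n_0$. Condition on $Y_1,\dots,Y_{n_0}$, and suppose that $\cE$ holds. Lemma~\ref{l:rho} and shift invariance give, for all $\delta$,
\begin{equation}\label{plug}
\begin{gathered}
\hat\rho(\delta)\ge\rho(P,P^\delta)-2e_0,\\
\rho(\hat P,F)<e_0\ \ (F\preceq P),\qquad\rho(F,\hat P^\delta)<e_0\ \ (F\succeq P^\delta).
\end{gathered}
\end{equation}

(i) For small $c$ we have $32e_0\le r_0^{-1/2}$. Hence $\hat r\le r_0$ and $\hat\rho(g_{\hat r})\ge(4\hat r)^{-1/2}\ge16e_0$. Lemma~\ref{l:stump}, applied to $(\hat P,\hat P^{g_{\hat r}})$, gives the conditional bound
\begin{equation}\label{prelim}
\pr\{|\hat k_0-k|\ge(1+t)\hat r\}\le2e^{-t/512}.
\end{equation}

(ii) We may assume $n_0$ is so large that $16e_0\le2^{-j/2}$ for every $j$ in use. Put $t_j=2^{j+7}\log(1/\alpha_j)$. Lemma~\ref{l:stump}(a) gives $\pr(\tilde k_j+t_j\le k)\le\alpha_j$, and $\sum_j\alpha_j=\alpha$.

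Now take the least $j$ with $2^j\ge4r_1/\kappa_1(r_1)$. Then $2\le2^j\le8r_1/\kappa_1(r_1)\le n_0/\log^2n_0$. By \eqref{plug}, $\hat\rho(g_{r_1})\ge2^{-j/2}$, so $\tilde k_j$ is the stump for some shift $\delta\le g_{r_1}$. By Lemma~\ref{l:stump}(b), $\hat k_1\le k+r_1+2t_j$ with probability at least $1-\alpha_j$. Finally $\log(1/\alpha_j)\le C_\alpha\kappa_1(r_1)$, so $t_j\le C_\alpha r_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ci}]
\emph{A local problem.} For a law $F$ on $\R$, let $\mathcal L_w(F)$ consist of the models for $w$ independent responses, with a threshold $k'\in\{0,\dots,w\}$, in which the first $k'$ laws are $\preceq F$ and the $(k'+r)$th law is $\succeq F^{g_r}$. Let $M_w(F,L)$ be the minimax probability, over $\mathcal L_w(F)$, that an interval of length $L$ misses $k'$.

Suppose $w\le n-n_0$. An oracle can turn a member of $\mathcal L_w(P)$ into a member of $\cC^+$ by placing $n_0$ draws from $P$ in front and appending responses equal to $+\infty$. Therefore
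\begin{equation}\label{embed}
M_w\{P,L_\alpha(P)\}\le\alpha .
\end{equation}

\emph{Stability.} Suppose $\cE$ holds. By \eqref{plug} and Lemma~\ref{l:rho}(b), each law $\preceq P$ is within Hellinger distance $e_0$ of a law $\preceq\hat P$. Likewise, each law $\succeq P^\delta$ is within $e_0$ of a law $\succeq\hat P^\delta$. Both statements also hold with $P$ and $\hat P$ interchanged. Thus every member of either $\mathcal L_w(P)$ or $\mathcal L_w(\hat P)$ is within total variation distance $\varepsilon=w^{1/2}e_0$ of a member of the other that has the same threshold. Consequently, \emph{the worst-case errors of any rule over the two classes differ by at most $\varepsilon$}.

\emph{Construction.} Put
\[
w=\lceil(\hat rn_0/\log n_0)^{1/2}\rceil,\qquad\hat L=\min\{L:M_w(\hat P,L)\le\alpha+\varepsilon\}.
\]
Choose a rule of length $\hat L$ whose worst-case error over $\mathcal L_w(\hat P)$ is at most $\alpha+2\varepsilon$. This choice can be made measurably. Indeed, up to an increasing piecewise linear change of variable, $\mathcal L_w(\hat P)$ depends only on the ordering of the points $Y_i$ and $Y_i+g_r$ for $i\le n_0$ and $r\le w$, and there are finitely many orderings.

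Draw $o$ uniformly from $\{0,\dots,w-1\}$, independently of everything else, and let $s(x)=o+w\lfloor(x-o)/w\rfloor$. Apply the rule to the responses with indices $s(\hat k_0)+1,\dots,s(\hat k_0)+w$, using $-\infty$ for indices at most $n_0$ and $+\infty$ for indices above $n$. Translate the result by $s(\hat k_0)$ to obtain $\hat I$.

\emph{Length and coverage.} Condition on the first $n_0$ responses, and suppose that $\cE$ holds. Since $\hat r\le r_0$, for small $c$ we have $w\le n_0\le n-n_0$ and $\varepsilon\le C\theta^{1/4}$. Stability and \eqref{embed} give $\hat L\le L_\alpha(P)$.

Given $o$, the window starting after $s(k)$ is a member of $\mathcal L_w(P)$ with threshold $k-s(k)$. On this window the rule errs with probability at most $\alpha+3\varepsilon$. By \eqref{prelim},
\[
\pr\{s(\hat k_0)\ne s(k)\}\le E|\hat k_0-k|/w\le C\hat r/w\le C\theta^{1/2}.
\]
Adding $\pr(\cE^c)\le1/n_0\le\theta$ completes the proof.
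\end{proof}

For Theorem~\ref{t:rank} we need the size and power of one block comparison. Write $w=2^j$, $s=1+\log j$ and $\kappa=(js)^{1/2}$, so that $s^2\le C\kappa$ and $\kappa\asymp\kappa_2(w)$. In the next lemma, constants may depend on $\alpha$, and $\lesssim$ denotes inequality up to such a constant.

\begin{lemma}\label{l:block}
Suppose the first $2w$ responses have law $P$. There is an event $\cE_j$, determined by the first $w-1$ responses and their labels, with $\pr(\cE_j^c)\le\alpha_j/2$ and the following property. If all laws in the $b$th block are $\succeq Q\succeq P$, and $w\rho^2(P,Q)\ge A\kappa$, then
\[
\pr(p_{j,b}>\alpha_j,\ \cE_j)\le CA^{-1/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $A$ is large.

\emph{Step 1: the reference sample.} Use the tie-breaking labels as the variables $U$ in the $p$-values $V_i$. Let $0=u_0<u_1<\dots<u_w=1$, where $u_1,\dots,u_{w-1}$ are the ordered values of $V_1,\dots,V_{w-1}$. Almost surely, $R_i\le r$ if and only if $V_i\le u_r$. Put $\pi\{r\}=u_r-u_{r-1}$. Call a nonnegative measure $N$ on $\{1,\dots,w\}$ \emph{regular} if
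\[
N(I)\lesssim|I|+s+\log a(I)\quad\text{for every cell }I .
\]
Below, $t$ always denotes a power of two in $[1,w/2]$. Let $\cE_j$ be the event that $w\pi$ is regular and that $\min(u_t,1-u_{w-t})\ge t/(8w)$ for all $t\ge C_1s$.

The variable $\pi(I)$ is distributed as $u_{|I|}$. Binomial tail bounds give
\[
\pr\{(w-1)\pi(I)>2|I|+8y\}\le e^{-y},\qquad\pr\{u_t<t/(8w)\}\le(e/8)^t.
\]
Take $y=\log\{Cja(I)^2/\alpha_j\}$ and $C_1$ large. A union bound then gives $\pr(\cE_j^c)\le\alpha_j/2$. From now on we condition on the reference sample and assume $\cE_j$.

\emph{Step 2: matrix bounds.} For a signed measure $N$, let $\Gamma(N)=\sum_rN\{r\}\phi(r)\phi(r)^{\mathrm T}$. Its entries are $(\lambda_I\lambda_{I'})^{1/2}N(I\cap I')$. Cells are nested or disjoint, and $I'\supset I$ implies $v(I')\ge v(I)$. So $\sum_{I'\supset I}\lambda_{I'}\lesssim\lambda_I$, and the Frobenius norm satisfies
\begin{equation}\label{frob}
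\|\Gamma(N)\|_F^2\lesssim\sum_I\lambda_I^2N(I)^2 .
\end{equation}
If $N$ is regular, then
\begin{equation}\label{regular}
\|\Gamma(N)\|_F^2\lesssim j,\qquad\|\Gamma(N)\|_{\op}\lesssim s .
\end{equation}
For the first bound, \eqref{frob} is $\lesssim\sum_{l<j}\sum_aa^{-3/2}\{1+4^{-l}(s+\log a)^2\}\lesssim j$. For the second, the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. For $h\ge1$, the cells with $2^{h-1}<a(I)\le2^h$ are disjoint, so their block is diagonal, with norm $\lesssim2^{-3h/4}(s+h)$. In the block with $a(I)=1$, the entry for cells of sizes $2^l$ and $2^{l'}$ is $\lesssim s2^{-|l-l'|/2}$, so the row sums are $\lesssim s$.

\emph{Step 3: the critical value.} Suppose in this step that the $b$th block also has law $P$. Let $N$ count the $2w$ ranks in the two blocks. As $N(I)$ is binomial with mean $2w\pi(I)$, the union bound of Step 1 shows that $N$ is regular with probability at least $1-\alpha_j/4$.

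Given the unordered pairs of ranks, the $\zeta_i$ have independent symmetric signs. So $T_{j,b}$ is a Rademacher quadratic form, whose matrix $K$ is the Gram matrix of the $\zeta_i$ with its diagonal removed. In the semidefinite order, $\sum_i\zeta_i\zeta_i^{\mathrm T}\le2\Gamma(N)$. Hence $\|K\|_F^2\lesssim j$ and $\|K\|_{\op}\lesssim s$ when $N$ is regular. The Hanson--Wright inequality \citep{RV13} states that such a form exceeds $C(\|K\|_Fy^{1/2}+\|K\|_{\op}y)$ with probability at most $2e^{-y}$. Take $y=\log(8/\alpha_j)\lesssim s$, and add the three exceptional probabilities. The unconditional null probability of $T_{j,b}>C_2\kappa$ is then at most $\alpha_j$. Thus $T_{j,b}>C_2\kappa$ implies significance.

\emph{Step 4: the signal.} Return to the hypotheses of the lemma. Let $G_i$ be the $p$-value distribution of the $i$th response in the block, and let $\pi_i$ be the conditional law of its rank. Define
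\begin{gather*}
\Delta_i(u)=G_i(u)-u\ge0,\qquad S=\sum_i\Delta_i,\qquad d=\sum_i(\pi_i-\pi),\\
\Theta=\sum_I\lambda_Id(I)^2,\qquad b_t=\sup_{[0,u_t]\cup[u_{w-t},1]}S,\qquad B=\sum_tb_t^2/t .
\end{gather*}
We claim that
\begin{equation}\label{signal}
w\rho^2(P,Q)\lesssim B+s,\qquad B\lesssim\Theta+s^2 .
\end{equation}
The first bound is trivial if $w<2C_1s$. Otherwise apply Lemma~\ref{l:dyadic} with the largest $J$ such that $w2^{-J}\ge C_1s$. For the distribution $G$ attached to $Q$, we have $0\le G(u)-u\le S(u)/w$. On $\cE_j$ this gives $w\beta_l\le b_t$ for $l\le J$, where $t=\min(8w2^{-l},w/2)$. Each $t$ occurs at most four times, and $2^l/w\le8/t$. The first bound follows.

For the second, let $\Theta_t$ be the part of $\Theta$ coming from cells with $t\le v(I)<2t$. If $t\le r<2t$ and $r\le w/2$, the binary expansion of $r$ partitions $\{1,\dots,r\}$ into such cells, of distinct sizes. Over these cells, $\sum\lambda_I^{-1}\lesssim t$ and $\sum d(I)=S(u_r)$. By Cauchy--Schwarz, $S(u_r)^2\lesssim t\Theta_t$. The mirror images give the same bound for $S(u_{w-r})^2$. Also $S(1)=0$, and $S(u)\le S(u_r)+w\pi\{r\}$ on $[u_{r-1},u_r]$. Therefore
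\[
b_t^2\lesssim\sum_{t'\le t}t'\Theta_{t'}+(s+\log t)^2 .
\]
Dividing by $t$ and summing proves \eqref{signal}.

\emph{Step 5: the mean.} We have $ET_{j,b}=\Theta-D$, where
\[
D=\sum_i\|E\zeta_i\|^2=\sum_i\sum_I\lambda_I\{\pi_i(I)-\pi(I)\}^2 .
\]
The laws within the block may differ, so we must show that $D$ cannot cancel $\Theta$. The negative differences contribute at most $w\sum_I\lambda_I\pi(I)^2$. By Jensen's inequality and \eqref{regular}, this is at most $\|\Gamma(w\pi)\|_{\op}\lesssim s$.

For the positive differences we use the stochastic order. Let the cell $I$ correspond to the interval $(x,y]$ of $p$-values. For a leftmost cell, include $0$ and read $G_i(x)$ as $0$. Suppose that $e_I=G_i(y)-G_i(x)-(y-x)>0$. Then $G_i(y)-e_I\ge\max\{y,G_i(x)\}$. Hence the triangle
\[
\{(u,z):G_i(y)-e_I<u<z\le G_i(y)\},
\]
of area $e_I^2/2$, lies between the diagonal and the graph of $G_i$. Disjoint cells give disjoint triangles. For disjoint cells inside $[x_0,y_0]$, comparison of areas gives
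\[
\sum_I(e_I)_+^2\le2\int_{x_0}^{y_0}\Delta_i+\Delta_i(y_0)^2 .
\]
As $\Delta_i\le1$, the sum of the right side over $i$ is at most $3\sup_{[x_0,y_0]}S$.

Apply this to the cells of a given size and side with $t/2<v(I)\le t$. Their weights are $\lesssim|I|^{-1/4}t^{-3/4}$. The positive differences thus contribute $\lesssim\sum_tt^{-3/4}b_t\lesssim B^{1/2}$. With \eqref{signal}, we obtain $D\lesssim s+\Theta^{1/2}$. For large $A$, it follows that $\Theta\gtrsim A\kappa$, that $D\le\Theta/4$ and that $\Theta/2>C_2\kappa$.

\emph{Step 6: the variance.} The sum of the covariance matrices of the $\zeta_i$ is at most $\Gamma=2\Gamma(w\pi)+\Gamma(d)$. By \eqref{frob} and $\lambda_I\le1$, we have $\|\Gamma(d)\|_F^2\lesssim\Theta$. Splitting $T_{j,b}-ET_{j,b}$ into its uncorrelated linear and quadratic parts gives
\[
\mathrm{var}(T_{j,b})\le8(\Theta+D)\|\Gamma\|_{\op}+2\|\Gamma\|_F^2
\lesssim\Theta(s+\Theta^{1/2})+j\lesssim\Theta^{3/2}+j .
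\]
By Chebyshev's inequality, $\pr(T_{j,b}\le\Theta/2)\lesssim\Theta^{-1/2}+j/\Theta^2\lesssim A^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rank}]
At $x=k$, all responses used have law $P$. Hence $\pr(\hat k_2<k)\le\sum_j\alpha_j=\alpha$.

For a large constant $M$, let $j_0$ be the least integer with $2^{j_0}\ge Mr_2$. Let $J$ be the largest integer with $2^{J+1}\le k$. If $j_0>J$, then $n\le4Mr_2/\eta$ and there is nothing to prove.

Otherwise, for $x\ge k+4\cdot2^{j_0}$, take the largest $j\in[j_0,J]$ with $x-k\ge4\cdot2^j$. The block numbered $\lfloor x/2^j\rfloor$ lies beyond $k+2^j$, so its laws are $\succeq Q_{r_2}$. Moreover,
\[
2^j\rho^2(P,Q_{r_2})\ge(2^j/r_2)\kappa_2(r_2)\ge c(2^j/r_2)^{1/2}\kappa_2(2^j).
\]
As $x$ varies, at most five blocks arise for each $j<J$, and at most $4/\eta$ for $j=J$. By Lemma~\ref{l:block}, all of them are significant except with probability at most
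\[
\sum_j\alpha_j/2+C_\alpha\eta^{-1}\sum_{j\ge j_0}(2^j/r_2)^{-1/4}\le\alpha/2+C_\alpha'\eta^{-1}M^{-1/4}.
\]
For large $M$ this is at most $\alpha$. When all are significant, $\hat k_2<k+8Mr_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Put $x=\lfloor3n/4\rfloor$, $D=\lfloor(\log_2n)/5\rfloor$ and $A=\lceil D^{1/2}\rceil$. For $a=1,\dots,A$, let $w_a=\lceil n^{1/2}\rceil D^{2a}=n^{1/2+o(1)}$. The reference model has $k=x$. Beyond $x$, its responses are $N(1,1)$ in case (i) and equal to $2$ in case (ii). With that law as a constant envelope, it has $r_0\le C$.

An alternative of type $a$ changes the laws on $(x-w_a,x]$ to a law $Q$. It has $k=x-w_a$ and the constant envelope $Q$. For $a\le b$, write $\gamma_{ab}=(w_a/w_b)^{1/2}$, which is at most $1/D$ when $a<b$.

In case (i), take $Q=N(\delta_a,1)$ with $w_a\delta_a^2=(\log D)/4$. Then $r_0\le Cw_a/\log\log n$. The likelihood ratios relative to the reference model satisfy $E(L_aL_b)=D^{\gamma_{ab}/4}$.

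In case (ii), let $e_l(u)=2^l\{1(u\le4^{-l})-4^{-l}\}$. These functions are nonincreasing, have mean zero, and satisfy $\|e_l\|_2^2\ge3/4$ and $0\le\langle e_l,e_{l'}\rangle\le2^{-|l-l'|}$. Let $\xi_1,\dots,\xi_D$ be independent Bernoulli variables with mean $\omega=\{\log D/(16D)\}^{1/2}$. Give $Q$ the density $1+h(1-y)$, where
\[
h=(3w_a)^{-1/2}\sum_{l\le D}\xi_le_l .
\]
Here $\|h\|_\infty\to0$ and the density is nondecreasing, so $\rho^2(P,Q)=H^2(P,Q)\ge\|h\|_2^2/5$ by Lemma~\ref{l:score}. With prior probability tending to one, $\sum_l\xi_l\ge D\omega/2$, and then $r_0\le Cw_a/\kappa_2(n)$.

Let $L_a$ be the likelihood ratio averaged over $\xi$, and let $\xi'$ be an independent copy of $\xi$. Using $Ee^{y\xi_l}\le e^{2\omega y}$ for $0\le y\le1$ twice, we get
\begin{align*}
E(L_aL_b)&\le E\exp\Bigl(\frac{\gamma_{ab}}3\sum_{l,l'}\xi_l\xi'_{l'}2^{-|l-l'|}\Bigr)
\le E\exp\Bigl(2\omega\gamma_{ab}\sum_{l'}\xi'_{l'}\Bigr)\\
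&\le\exp(4D\omega^2\gamma_{ab})=D^{\gamma_{ab}/4}.
\end{align*}

In both cases, $E(A^{-1}\sum_aL_a)^2\le D^{1/4}/A+D^{1/(4D)}\to1$. So the mixture of alternatives approaches the reference model in total variation. Consider the event $\{\hat k\ge x-n^{1/2}/2\}$. If its reference probability is at most $1/2$, the reference model proves the claim. Otherwise, for large $n$, it has probability at least $1/3$ under some alternative obeying the stated bound on $r_0$. Under that alternative, the event forces $\hat k-k\ge w_a/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:multi}]
(i) There are at most $2n^q$ boxes. Let $Q_W$ be the greatest lower bound of the laws in $W$. Given the design, $\hat P_W$ can be coupled to dominate the empirical law of $N_W$ draws from $Q_W$. By Lemmas~\ref{l:rho} and \ref{l:emp} and binomial tail bounds, the following hold together with probability at least $1-C/n$:
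\begin{itemize}
\item $\rho(P,\hat P)$ and $\rho(\hat P,P)$ are at most $e(N_0)$, and $N_0\ge\eta n/2$;
\item $\rho(P,\hat P_W)\le e(N_W)$ for each occupied box in the baseline region;
\item $\rho(\hat P_W,Q_W)\le e(N_W)$ for each occupied box;
\item $N_W\ge n|W|/2$ whenever $n|W|\ge8(q+1)\log n$.
\end{itemize}
By the triangle inequality, no box in the baseline region is significant. A significant box thus contains a point above the boundary. Since $d^0$ varies by at most $\delta_j$ on its base, $\hat d\ge d^0$.

Given $z$ and $\delta$ as in the theorem, choose $j\ge0$ with $\delta/2<\delta_j\le\delta$. As $\rho^2\le2$, a large $C$ ensures that $n\delta_j^\sigma\ge8(q+1)\log n$, and hence that $2^j\le n$. If $d^0(z)+4\delta>1$, the claim is trivial. Otherwise take the lowest box $W$ of this scale over $z$ whose bottom is at least $d^0(z)+2\delta$. Its top is at most $d^0(z)+4\delta$, and $Q_W\succeq Q_{z,\delta}$. Both $N_0$ and $N_W$ are at least a constant multiple of $n\delta^\sigma$. So, for large $C$,
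\[
\rho(\hat P,\hat P_W)\ge\rho(P,Q_{z,\delta})-e(N_0)-e(N_W)>e(N_0)+e(N_W).
\]
Thus $W$ is significant, and $\hat d(z)\le d^0(z)+5\delta$.

(ii) We use a construction with many bumps, as in \citet{KT93}. Choose $M=\lfloor n^\beta/2\rfloor$ cubes in $A$ with disjoint interiors, side $2\delta^{1/\gamma}$ and centres $z_l$. For $\xi\in\{0,1\}^M$, put
\[
d_\xi(z)=1/2-\sum_l\xi_l(\delta-|z-z_l|_\infty^\gamma)_+ .
\]
These boundaries are admissible. Choose $Q'\succeq Q_\delta$ with $n\delta^\sigma H^2(P,Q')\le2^{-q-1}\beta\log n$. Use the law $P$ below $d_\xi$, the law $Q'$ between $d_\xi$ and $1/2$, and the law $Q_1$ above $1/2$.

A Poisson sample of mean size $2n$ contains $n$ points with probability tending to one, so it suffices to treat that experiment. Under the uniform prior on $\xi$, the $M$ bumps give independent testing problems. Each bump has volume $v\le2^{q-1}\delta^\sigma$, so its two hypotheses have affinity $\exp\{-nvH^2(P,Q')\}\ge n^{-\beta/4}$. Each Bayes error is therefore at least $n^{-\beta/2}/4$. The probability of recovering $\xi$ is at most $(1-n^{-\beta/2}/4)^M\to0$. An estimator with error below $\delta/2$ at every $z_l$ would recover it.
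\end{proof}

\begin{thebibliography}{}

\bibitem[Baraud \& Birg\'e(2018)]{BB18}
{\sc Baraud, Y. \& Birg\'e, L.} (2018). Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.}, \textbf{46}, 3767--3804.

\bibitem[Birg\'e(1983)]{B83}
{\sc Birg\'e, L.} (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, \textbf{65}, 181--237.

\bibitem[Bousquet(2002)]{B02}
{\sc Bousquet, O.} (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, \textbf{334}, 495--500.

\bibitem[Compton \& Valiant(2025)]{CV25}
{\sc Compton, S. \& Valiant, G.} (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

\bibitem[Dandapanthula \& Ramdas(2025)]{DR25}
{\sc Dandapanthula, S. \& Ramdas, A.} (2025). Offline changepoint localization using a matrix of conformal $p$-values. arXiv:2505.00292.

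\bibitem[Farrell(1964)]{F64}
{\sc Farrell, R. H.} (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, \textbf{35}, 36--72.

\bibitem[Groeneboom \& Pyke(1983)]{GP83}
{\sc Groeneboom, P. \& Pyke, R.} (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Ann. Probab.}, \textbf{11}, 328--345.

\bibitem[Hore \& Ramdas(2026)]{HR26}
{\sc Hore, R. \& Ramdas, A.} (2026). Conformal changepoint localization. arXiv:2602.06267.

\bibitem[Hsu \& Berger(1999)]{HB99}
{\sc Hsu, J. \& Berger, R.} (1999). Stepwise confidence intervals without multiplicity adjustment for dose-response and toxicity studies. \emph{J. Amer. Statist. Assoc.}, \textbf{94}, 468--482.

\bibitem[Huber \& Strassen(1973)]{HS73}
{\sc Huber, P. J. \& Strassen, V.} (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.}, \textbf{1}, 251--263.

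\bibitem[Hu\v{s}kov\'a et~al.(2026)]{HNS26}
{\sc Hu\v{s}kov\'a, M., Neumeyer, N. \& Selk, L.} (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

\bibitem[Jirak et~al.(2014)]{JMR14}
{\sc Jirak, M., Meister, A. \& Rei\ss, M.} (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.}, \textbf{42}, 1970--2002.

\bibitem[Kley et~al.(2024)]{KLCW24}
{\sc Kley, T., Liu, Y. P., Cao, H. \& Wu, W. B.} (2024). Change point analysis with irregular signals. arXiv:2409.08863.

\bibitem[Korostelev \& Tsybakov(1993)]{KT93}
{\sc Korostelev, A. P. \& Tsybakov, A. B.} (1993). \emph{Minimax Theory of Image Reconstruction}. Springer, New York.

\bibitem[Mallik et~al.(2013a)]{MBS13}
{\sc Mallik, A., Banerjee, M. \& Sen, B.} (2013a). Asymptotics for $p$-value based threshold estimation in regression settings. \emph{Electron. J. Statist.}, \textbf{7}, 2477--2515.

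\bibitem[Mallik et~al.(2013b)]{MBW13}
{\sc Mallik, A., Banerjee, M. \& Woodroofe, M.} (2013b). Baseline zone estimation in two dimensions. arXiv:1312.6414.

\bibitem[Mallik et~al.(2011)]{MSBM11}
{\sc Mallik, A., Sen, B., Banerjee, M. \& Michailidis, G.} (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. \emph{Biometrika}, \textbf{98}, 887--900.

\bibitem[Le~Cam(1973)]{L73}
{\sc Le Cam, L.} (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, \textbf{1}, 38--53.

\bibitem[Rudelson \& Vershynin(2013)]{RV13}
{\sc Rudelson, M. \& Vershynin, R.} (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, \textbf{18}, no.~82.

\bibitem[Spokoiny(1996)]{S96}
{\sc Spokoiny, V. G.} (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.}, \textbf{24}, 2477--2498.

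\bibitem[Stone(1975)]{S75}
{\sc Stone, C. J.} (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.}, \textbf{3}, 267--284.

\bibitem[Vogt \& Dette(2015)]{VD15}
{\sc Vogt, M. \& Dette, H.} (2015). Detecting gradual changes in locally stationary processes. \emph{Ann. Statist.}, \textbf{43}, 713--740.

\bibitem[Wei et~al.(2019)]{WWG19}
{\sc Wei, Y., Wainwright, M. J. \& Guntuboyina, A.} (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.}, \textbf{47}, 994--1024.

\end{thebibliography}
\end{document}
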